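\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\codim}{codim}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\P{\mathcal{P}}
\def\V{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\begin{document}

\title{Quantum state tomography via adaptive compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressed sensing recovers a state of dimension $d$ and rank $r$ from $O(rd\log d)$ Pauli expectation values, and the logarithm is unavoidable if the observables are chosen in advance. We show that a small amount of feedback removes it. If the observables are chosen in $k$ rounds, then $O(rd\log^{(k)}d)$ of them suffice for every rank-$r$ state, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Two rounds thus give $O(rd\log\log d)$, and $\log^*d$ rounds give $O(rd)$, the order of the number of parameters. The state is recovered by the usual trace-norm minimization. We also prove that every $k$-round protocol needs $\Omega(rd\log^{(k)}(d/r))$ observables, so the trade-off is optimal for all $k$ when, say, $r\le d^{0.99}$. With more rounds, a linear count is attained in the presence of shot noise, and by a deterministic protocol that does not know the rank.
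\end{abstract}

\maketitle

A density matrix of rank $r$ on $n$ qubits depends on fewer than $2rd$ real parameters, where $d=2^n$. Among the simplest data an experiment can supply about it are the expectation values of the $d^2$ Pauli observables. How many of these are needed to identify the state?

Gross, Liu, Flammia, Becker and Eisert \cite{GLFBE} raised the possibility that $O(rd)$ are enough. They proved that $O(rd\log^2d)$ randomly chosen ones suffice, with a convex program as the decoder. Gross lowered the count to $O(rd\log d)$ \cite[Theorem 4]{Gross}. Liu showed that one random set of size $O(rd\log^6d)$ serves all rank-$r$ states at once \cite{Liu}, which leads to strong error bounds \cite{FGLE}. The last logarithm cannot be removed by a better analysis: already for pure states, observables fixed in advance must number $\Omega(d\log d)$ \cite[Sec.~III-C]{Gross}.

An experiment need not fix its observables in advance. Adaptive choices are known to save measurements in sparse recovery \cite{IPW}, and in the completion of matrices with an incoherent column space \cite{KS}. Adaptive compressive tomography with measurement bases has been demonstrated in the laboratory \cite{Ahn}, and rounds of adaptivity have been studied for noisy matrix sensing with general linear measurements \cite{KW}. These works use other measurements. For Pauli expectation values and arbitrary rank-$r$ states, we know of no earlier guarantee that improves on $O(rd\log d)$.

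In this Letter we determine what feedback is worth in this problem. Each additional round replaces the overhead above $rd$ by its logarithm, until the overhead is a constant. The observables and the convex program are those of Ref.~\cite{GLFBE}. No entangling gates are used, and nothing is assumed about the eigenvectors or the nonzero eigenvalues of the state.

Our second result is that no protocol does better, whatever its decoder. Trade-offs of this iterated-logarithm form are familiar from communication complexity \cite{ST}.

We then turn to two practical matters. A linear number of observables still suffices when the data carry shot noise and the state is only close to low rank. For exact data, $3rd$ observables certify the state without any promise on its rank.

\paragraph{Matrix recovery using rounds of Pauli measurements.}
Label the Hermitian Pauli matrices $w(a)$ by $a\in\FF_2^{2n}$ in the usual way. Multiplying Paulis adds their labels, up to a phase, and the symplectic form records whether they commute \cite{Gottesman}. A \emph{query} returns one number $\tr\rho\,w(a)$. A \emph{$k$-round protocol} makes at most $k$ batches of queries. Each batch may depend on random coins and on the answers to earlier batches. We write $m$ for the worst-case total number of queries. At the end one minimizes $\|\sigma\|_{\tr}$ over Hermitian $\sigma$ subject to
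\begin{equation}\label{eq:program}
\tr\sigma=1,\qquad \tr\sigma w=\tr\rho w\ \text{ for all queried } w .
\end{equation}

We use the convention $\log x=\max\{1,\log_2x\}$. Its $k$-fold iterate is $\log^{(k)}x$, and $\log^*x$ is the least $k\ge1$ with $\log^{(k)}x=1$. The Hilbert--Schmidt norm is $\|\cdot\|_2$. All implied constants are absolute; in particular, they do not depend on $k$.

\begin{theorem}[Low-rank tomography in $k$ rounds]\label{thm:upper}
For all positive integers $k$, $c$ and $r\le d$, there is a $k$-round protocol with
\[
m=O\big(c\,rd\log^{(k)}d\big)
\]
such that each state $\rho$ of rank at most $r$ is the unique solution of (\ref{eq:program}) with probability at least $1-e^{-c}$. With one more round, $\log^{(k)}d$ can be replaced by $\log^{(k)}(d/r)$.
\end{theorem}

The case $k=1$ is the bound of Ref.~\cite{Gross}. Unlike Refs.~\cite{GLFBE,Gross}, the proof builds no dual certificate. It works with positivity, whose role in compressed tomography was emphasized in Ref.~\cite{KKD}, and it borrows three further ideas. Pure states have been assembled from growing blocks in Refs.~\cite{PZD,GGHSS}, by doubling the block size at each step. Grouping Paulis by the bits they flip is the ``hybrid method'' of Ref.~\cite{GLFBE}. Restricting the support of a positive matrix through known principal submatrices is a form of facial reduction \cite{KrW}. The new step is a single round that takes the block size from $Kr$ to about $2^{K^{1/4}}r$ and costs only $O(rd/K^{1/4})$ queries.

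{\it Proof:}
We use four lemmas, which are proved in the Appendix. Rounding up, assume that $r$ is a power of two.

Call a state \emph{consistent} if it reproduces the answers received so far. A Hermitian matrix of unit trace has trace norm at least one, with equality exactly when it is positive semidefinite. The solutions of (\ref{eq:program}) are therefore the consistent states, and we must show that $\rho$ is the only one. We say that the data \emph{fix} a quantity if it has the same value for all consistent states.

For a power of two $B\le d$, write $\CC^d=\CC^{d/B}\otimes\CC^B$. A matrix $\sigma$ then consists of $B\times B$ blocks $\sigma_{xy}$, indexed by bit strings $x,y$, which we add modulo two. An \emph{enclosure of size $B$} is a family of subspaces $U_x\subseteq\CC^B$, computed from the data, such that $\supp\sigma_{xx}\subseteq U_x$ for all $x$ and all consistent $\sigma$. Its \emph{width} $W$ is the average of $(\dim U_x)^2$ over $x$. A narrow enclosure makes whole diagonals of blocks cheap to measure.

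\begin{lemma}[Shifts]\label{lem:shift}
Given an enclosure of size $B$ and width $W$, and a string $z$, one can choose at most $Wd/B$ queries whose answers fix $\sigma_{x,x+z}$ for all $x$.
\end{lemma}

Enclosures are produced by the following procedure, which needs no feedback. By the \emph{data of $\tau$ on a set $\Omega$} of Paulis we mean $\tr\tau$ and the numbers $\tr\tau w$, $w\in\Omega$.

\begin{lemma}[Sieve]\label{lem:sieve}
Let $s\ge0$ and $L\ge1$ be integers.

(a) There is a random set $\Omega$ of at most $8sBL$ Paulis on $\CC^B$ with the following property. From the data of any $\tau\ge0$ on $\Omega$, one can compute a subspace $U$ that contains the support of every $\tau'\ge0$ with the same data. If $\rank\tau\le s$, then
\[
\EE(\dim U)^2\le 2s^2+2^{-L}B^2 .
\]

(b) There is a random set of at most $56\,sdn$ Paulis on $\CC^d$ such that, for each $\tau\ge0$ of rank at most $s$, with probability at least $7/8$ no other $\tau'\ge0$ has the same data.
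\end{lemma}

The sieve can be run on all diagonal blocks at once. Query $Z^v\otimes w$ for every $w\in\Omega$ and every diagonal Pauli $Z^v$ on $\CC^{d/B}$. The answers are $\sum_x(-1)^{v\cdot x}\tr\rho_{xx}w$, so they fix each $\tr\sigma_{xx}w$. This takes at most $8sdL$ queries. For $s\ge1$ the set $\Omega$ constructed in the Appendix contains the identity, so the traces of the blocks are fixed too.

To reach size $2^\lambda r$ and width $O(r^2)$ in this way costs $O(\lambda rd)$ queries. We do so only in the first round. In later rounds we sieve a remainder of much smaller rank, which the next two lemmas provide.

Write $\rho=MM^\dagger$, where $M$ has $r_0=\rank\rho$ columns. Let $M_x$ be its block rows, and put $A_x=\range M_x^\dagger\subseteq\CC^{r_0}$. Let $\eta_B$ be the average of $\codim A_x$ over $x$.

\begin{lemma}[A common subspace]\label{lem:common}
(a) If $\rho$ is conjugated by a uniformly random Clifford unitary, then $\EE\,\eta_B\le r^2/B$.

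(b) There is a subspace $G\subseteq\CC^{r_0}$ with $\codim G\le2\eta_B$ such that, for every $J$ and independent uniform strings $x_1,\dots,x_J$,
\[
\EE\Big[\dim G-\dim\Big(G\cap\sum_{j}A_{x_j}\Big)\Big]\le2^{-J}r .
\]
\end{lemma}

Now let $B'=2^\ell B\le d$, and let $e_1,\dots,e_\ell$ be the unit strings of the last $\ell$ bits of $x$. A diagonal block $\sigma_{XX}$ of size $B'$ corresponds to a coset $X$ of their span.

\begin{lemma}[Gluing]\label{lem:glue}
Let $T$ be a set of strings containing $0$. Suppose the data fix $\sigma_{x,x+z}$ for all $x$ and all
\begin{equation}\label{eq:shifts}
z\in T+T+\{0,e_1,\dots,e_\ell\}.
\end{equation}
Then for each $X$ one can compute a matrix $\kappa_X\ge0$ of rank at most $r$ such that $\sigma_{XX}\ge\kappa_X$ for all consistent $\sigma$, and $\rank(\rho_{XX}-\kappa_X)\le\codim G_X$, where
\[
G_X=\bigcap_{y\in X}\ \sum_{z\in T}A_{y+z}.
\]
\end{lemma}

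\emph{One round.} Suppose we hold an enclosure of size $B=Kr$ and width $W$, with $K\ge4$. Let $\lambda\le K^{1/4}$ be an integer such that $B'=\min\{d,2^\lambda r\}$ exceeds $B$, and write $B'=2^\ell B$. Put $s=\lfloor2r/\sqrt K\rfloor$. The round consists of two independently chosen sets of queries.

\textit{(i)} Let $T$ consist of $0$ and $3\lambda$ independent uniform strings. Apply Lemma~\ref{lem:shift} to every shift in (\ref{eq:shifts}).

\textit{(ii)} Make the queries of Lemma~\ref{lem:sieve}(a) for all blocks of size $B'$, with parameters $s$ and $L=2\lambda$. In the \emph{final} version of the round, where $\lambda=n$ and $B'=d$, use Lemma~\ref{lem:sieve}(b) instead.

There are at most $(3\lambda+1)^2(\ell+1)\le16\lambda^3$ shifts. In either version, the number of queries is at most
\begin{equation}\label{eq:cost}
16\lambda^3\frac{Wd}{Kr}+56\,sd\lambda
\le\Big(\frac{16W}{r^2}+112\Big)\frac{rd}{K^{1/4}} .
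\end{equation}

The answers to \textit{(i)} give the matrices $\kappa_X$ and, through the shift $z=0$, the traces of the blocks. Subtracting the contribution of $\kappa_X$ from the answers to \textit{(ii)} gives the data of $\tau_X=\rho_{XX}-\kappa_X$. The subtraction is done after measuring, which is why both sets fit into one round. For every consistent $\sigma$, the matrix $\sigma_{XX}-\kappa_X$ is positive semidefinite and has the same data as $\tau_X$. Let $U'_X$ be the sum of $\supp\kappa_X$ and the subspace that the sieve returns for $\tau_X$. These spaces form an enclosure of size $B'$.

To bound its width $W'$, assume that
\begin{equation}\label{eq:good}
\eta_B\le r/(2\sqrt K).
\end{equation}
Take $G$ from Lemma~\ref{lem:common}(b), so that $\codim G\le r/\sqrt K$. Put $\delta_X=\dim G-\dim(G\cap G_X)$. For each $y\in X$, adding $y$ to the random strings in $T$ gives $3\lambda$ independent uniform strings. Codimension in $G$ is subadditive under intersection, so
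\[
\EE\,\delta_X\le2^\ell\,2^{-3\lambda}r\le4^{-\lambda}r/K .
\]
By Lemma~\ref{lem:glue}, $\rank\tau_X\le\codim G+\delta_X$. Markov's inequality now gives
\begin{equation}\label{eq:residual}
\Pr[\rank\tau_X>s]\le\Pr[\delta_X>r/\sqrt K]\le4^{-\lambda}.
\end{equation}
Condition on $T$. If $\rank\tau_X\le s$, then Lemma~\ref{lem:sieve}(a) and $s\le r$ give
\[
\EE(\dim U'_X)^2\le2r^2+2(2s^2+4^{-\lambda}B'^2)\le8r^2 .
\]
Otherwise we use $(\dim U'_X)^2\le B'^2\le4^\lambda r^2$. By (\ref{eq:residual}),
\begin{equation}\label{eq:width}
\EE\,W'\le9r^2 .
\end{equation}
This bound does not involve $W$, so widths do not grow from round to round. In the final version there is a single block. By (\ref{eq:residual}) and Lemma~\ref{lem:sieve}(b), $\rho$ is then the only consistent state with probability at least $7/8-4^{-n}$.

\emph{The schedule.} Let $\phi(\lambda)=\lceil4\log_2\lambda\rceil$. List $n,\phi(n),\phi(\phi(n)),\dots$, stopping when the list has $k$ entries or its last entry is at most $32$. For integers $\lambda>32$ we have $21\le\phi(\lambda)<\lambda$. So the entries can be named $\lambda_1<\dots<\lambda_p=n$, with $p\le k$. If $\lambda\le32y$ and $y\ge1$, then $\phi(\lambda)\le21+4\log_2y\le32\log y$. Whichever way the list stops, it follows that
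\begin{equation}\label{eq:lambda}
\lambda_1\le32\log^{(k)}d .
\end{equation}

If $p=1$, use Lemma~\ref{lem:sieve}(b) with $s=r$. This costs at most $56\lambda_1rd$ queries and fails with probability at most $1/8$.

Let $p\ge2$, so that $\lambda_1\ge21$. Put $K_i=2^{\lambda_i}$ and $B_i=\min\{d,K_ir\}$. First replace $\rho$ by its conjugate under a random Clifford unitary. This only relabels the Paulis and changes signs, so no gate is applied to the system. In round~1, sieve all blocks of size $B_1$ with $s=r$ and $L=2\lambda_1$. This costs at most $16\lambda_1rd$ queries and gives expected width at most $3r^2$.

For $1\le i<p$, round $i+1$ is the round described above, with $K=K_i$ and $\lambda=\lambda_{i+1}\le K_i^{1/4}$. Round $p$ uses the final version. The one exception occurs if already $B_i=d$. Then we apply Lemma~\ref{lem:shift} with $z=0$, which fixes the whole state, and stop.

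By Lemma~\ref{lem:common}(a) and Markov's inequality, (\ref{eq:good}) fails at one of the sizes used with probability at most $\sum_i2K_i^{-1/2}<0.01$. Fix a Clifford unitary for which it does not fail. By (\ref{eq:cost}) and (\ref{eq:width}), the expected total number of queries is at most
\[
\Big(16\lambda_1+256\sum_iK_i^{-1/4}+9\Big)rd\le(16\lambda_1+52)\,rd,
\]
where the term $9$ covers the exception. Abort if a batch would bring the total above ten times this bound. The overall probability of failure is at most $0.01+0.1+1/8+4^{-n}<1/e$, since $n>32$.

Running $c$ independent copies side by side reduces the probability of failure to $e^{-c}$, because one successful copy leaves only $\rho$ consistent. With (\ref{eq:lambda}), this proves the first claim.

For the second claim, start the list at $\log(d/r)$ instead of $n$, so that $\lambda_1\le32\log^{(k)}(d/r)$. Use Lemma~\ref{lem:sieve}(a) in all of the first $p$ rounds, also when $p=1$. This ends with an enclosure of size $d$ and expected width at most $9r^2$. One more round of Lemma~\ref{lem:shift} with $z=0$ fixes the state. The bounds on cost and failure are unchanged. $\Box$

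\paragraph{Optimality of the trade-off.}
The converse holds for every choice of observables and every decoder, even if only a rough approximation is required.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le r<d$. Suppose that, for every state $\rho$ of rank at most $r$, a $k$-round protocol outputs a matrix $\hat\rho$ with $\|\hat\rho-\rho\|_{\tr}<1$ with probability at least $2/3$. Then
\[
m\ge\frac1{240}\,rd\log^{(k)}(d/r).
\]
\end{theorem}

For $r\le d^{0.99}$, the optimal count in $k$ rounds is therefore $\Theta(rd\log^{(k)}d)$. For all $r<d$, the number of rounds needed to reach $O(rd)$ is $\log^*(d/r)\pm O(1)$.

As in the one-round bound for pure states \cite{Gross}, the hard instances come from stabilizer groups. We show in the Appendix that a protocol which has found $J$ independent stabilizers is unlikely to have more than $2^{4J}$ after its next round, provided $J\ge8\lceil m/(rd)\rceil$.

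\paragraph{Robustness to shot noise.}
Like Theorem~1 of Ref.~\cite{GLFBE}, Theorem~\ref{thm:upper} concerns exact data. Its protocol computes ranks and supports, and we do not claim that it is stable. The linear count survives noise, however, if we allow more rounds and use a different estimator.

\begin{observation}[Robustness to shot noise]\label{obs:noise}
Let $s\ge1$. Suppose each answer carries a fresh error of mean zero and variance at most $1/(sd)$, as when it is the average of $\lceil sd\rceil$ shots. There is a protocol with $O(sd)$ queries and $O(\log s\log d)$ rounds that, for every state $\rho$, outputs a state $\hat\rho$ with $\EE\|\hat\rho-\rho\|_2^2\le1/s$. If $p_1\ge p_2\ge\cdots$ are the eigenvalues of $\rho$, then for every $r$
\[
\EE\|\hat\rho-\rho\|_{\tr}\le2\sqrt{r/s}+2\sum_{i>r}p_i .
\]
\end{observation}

A rank-$r$ state is thus learned to trace-norm error $\varepsilon$ from $O(rd/\varepsilon^2)$ noisy expectation values. By Theorem~\ref{thm:lower}, a single round needs $\Omega(rd\log(d/r))$, even for constant $\varepsilon$ and without noise. The saving is in the number of observables; we claim none in the number of copies. The protocol replaces supports by leading eigenspaces and is given in the Appendix.

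\paragraph{Certified tomography without a rank promise.}
The constants above are large. With one round per qubit, Lemma~\ref{lem:shift} alone gives a small constant, along the binary tree used for pure states in Refs.~\cite{PZD,GGHSS}.

\begin{observation}[Certified tomography]\label{obs:cert}
There is a deterministic protocol with $n+1$ rounds, using no prior information, after which the true state $\rho$ is always the only consistent state. It makes at most $3rd$ queries, where $r=\rank\rho$.
\end{observation}

For $r\ll d$ this is about $3/2$ times the number of parameters. The proof is in the Appendix.

\paragraph{Discussion.}
The logarithmic overhead in compressed-sensing tomography is the price of choosing all observables before seeing any data. We have shown that $\log^*d$ rounds remove it, and we have found the optimal order for every smaller number of rounds when $r\le d^{0.99}$. Three questions remain. For $r=d^{1-o(1)}$, our bounds match in general only up to one round. The best leading constant with unlimited feedback is unknown. Finally, we do not know whether the noise tolerance of Observation~\ref{obs:noise} can be combined with the round count of Theorem~\ref{thm:upper}.

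\section{Appendix}

\subsection{Details of the proof of Theorem 1}

We use the following standard facts \cite{Gottesman}. The Paulis on $\CC^d$, divided by $\sqrt d$, form an orthonormal basis, and $\sum_w wYw=d\,(\tr Y)I$ for every matrix $Y$. A uniformly random Clifford unitary maps a fixed non-identity Pauli to a uniformly random one, up to sign.

\subsubsection{Shifts: proof of Lemma \ref{lem:shift}}

Let $P_x$ project onto $U_x$, and put $u_x=\dim U_x$. A consistent $\sigma$ is positive semidefinite, so $\sigma_{xy}=P_x\sigma_{xy}P_y$. The part of $\sigma$ in the block positions $(x,x+z)$ therefore lies in a known complex vector space $\V$, with
\[
\dim\V=\sum_xu_xu_{x+z}\le\sum_xu_x^2=Wd/B .
\]
Consider the Paulis whose factor on $\CC^{d/B}$ flips exactly the bits in $z$. They form a basis of the matrices supported on these positions, and their expectation values depend only on this part of $\sigma$. As linear functionals they thus span the dual of $\V$. Query a subset that is a basis of the dual. $\Box$

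\subsubsection{The sieve: proof of Lemma \ref{lem:sieve}}

If $s=0$, take $\Omega$ empty, and let $U=\{0\}$ if $\tr\tau=0$ and $U=\CC^B$ otherwise. If $B\le8s$, take all $B^2$ Paulis and $U=\supp\tau$. Both parts of the lemma are clear in these cases, with $B=d$ in part (b). Assume from now on that $s\ge1$ and $B>8s$.

(a) Let $b$ be the power of two in $[4s,8s)$. Choose a uniformly random linear subspace $R$ of Pauli labels with $|R|=B/b$. Its symplectic complement $R^\perp$ has $Bb\le8sB$ elements, and we put these into $\Omega$. The map
\[
\P(Y)=\frac1{|R|}\sum_{a\in R}w(a)Yw(a)
\]
is the orthogonal projection onto the span of the Paulis in $R^\perp$. The data therefore give $\P(\tau)$.

Let $F$ project onto the support of $\P(\tau)$. Any $\tau'\ge0$ with the same data satisfies $\tau'\le|R|\,\P(\tau')=|R|\,\P(\tau)$, so $\supp\tau'\subseteq\range F$. Since $\P(\tau)$ commutes with $w(a)$ for all $a\in R$, so does $F$. Hence $\P(F)=F$. If $\rank\tau\le s$, then $\rank F\le sB/b$.

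Let $P$ project onto a fixed subspace of dimension $t$, and let $t'$ be the dimension of its intersection with $\range F$. Then
\[
t'\le\tr PF=\tr\P(P)F\le\|\P(P)\|_2\sqrt{sB/b}.
\]
Each nonzero label lies in $R^\perp$ with probability $(Bb-1)/(B^2-1)\le b/B$. Expanding $P$ in Paulis gives $\EE\|\P(P)\|_2^2\le t^2/B+tb/B$. Therefore
\begin{equation}\label{eq:contract}
\EE\,t'^2\le\frac sb\,t^2+st\le\frac{t^2}4+st\le\frac{t^2}2+s^2 .
\end{equation}
Draw $L$ independent subspaces $R$, and let $U$ be the intersection of the $L$ spaces $\range F$. Iterating (\ref{eq:contract}) from $t=B$ proves (a).

(b) Apply (a) with $B=d$ and $L=2n$. This uses at most $16sdn$ Paulis. The dimension $t$ of $U$ satisfies $\EE t^2\le2s^2+1$, so $\EE t\le2s$. Add $40sdn$ independent uniform Paulis. It suffices that no nonzero Hermitian matrix supported on $U$ is orthogonal to all of these.

Fix $U$ and reveal the added Paulis one by one. Let $\mathcal N$ be the real space of Hermitian matrices supported on $U$ and orthogonal to those revealed so far. Suppose $q=\dim\mathcal N\ge1$. For $\Delta\in\mathcal N$,
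\[
|\tr\Delta w|\le\|\Delta\|_{\tr}\le\sqrt t\,\|\Delta\|_2 .
\]
So the projection of each Pauli onto $\mathcal N$ has squared norm at most $t$. These squared norms sum to $qd$. At least $qd/t$ of the $d^2$ Paulis therefore lower $q$, and the expected wait for one is at most $dt/q$.

Summing over $q\le d^2$, the expected number of draws until $\mathcal N=\{0\}$ is at most $dt(1+2\ln d)\le\frac52dtn$. Averaged over $U$, this is at most $5sdn$. Markov's inequality finishes the proof. $\Box$

\subsubsection{A common subspace: proof of Lemma \ref{lem:common}}

(a) Let $V$ be a $d\times r_0$ isometry onto $\supp\rho$, and let $\Pi_x$ project onto block $x$. Regard $Z^v$ as acting on $\CC^d$. The matrix
\[
H_x=\frac dB\,V^\dagger\Pi_xV=I+\sum_{v\ne0}(-1)^{v\cdot x}\,V^\dagger Z^vV
\]
has rank $\dim A_x$, so $\codim A_x\le\|H_x-I\|_2^2$. Averaging over $x$ gives
\[
\eta_B\le\sum_{v\neq0}\|V^\dagger Z^vV\|_2^2 .
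\]
The sum of $\|V^\dagger wV\|_2^2$ over all $d^2$ Paulis is $dr_0^2$. The identity contributes $r_0$, which is at least the average $r_0^2/d$. The average over the other Paulis is therefore at most $r_0^2/d$. After the random conjugation, this bounds the expectation of each of the fewer than $d/B$ terms.

(b) We choose $G$ by an extremal argument of the kind that underlies Harder--Narasimhan filtrations \cite{HN}. For a subspace $S\subseteq\CC^{r_0}$ and uniform $x$, put
\[
f(S)=\EE\dim(A_x\cap S)-\tfrac12\dim S .
\]
This function takes finitely many values. Let $G$ maximize it. Then
\[
\tfrac12\dim G\ge f(G)\ge f(\CC^{r_0})=\tfrac12r_0-\eta_B,
\]
so $\codim G\le2\eta_B$. For $S\subseteq G$, the inequality $f(G)\ge f(S)$ gives
\begin{align*}
&\EE\dim\big(S+(A_x\cap G)\big)-\dim S\\
&\qquad=\EE\dim(A_x\cap G)-\EE\dim(A_x\cap S)\\
&\qquad\ge\tfrac12(\dim G-\dim S).
\end{align*}
Start from $S=\{0\}$ and add the spaces $A_{x_j}\cap G$ in turn. Each step at least halves the expected codimension in $G$. The resulting space lies in $G\cap\sum_jA_{x_j}$. $\Box$

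\subsubsection{Gluing: proof of Lemma \ref{lem:glue}}

Let $\sigma=NN^\dagger$ be any consistent state, of any rank, so that $\sigma_{xy}=N_xN_y^\dagger$. For a family $c=(c_{y,z})_{y\in X,\,z\in T}$ of vectors in $\CC^B$, define
\[
g_y(c)=\sum_{z\in T}N_{y+z}^\dagger c_{y,z}.
\]
If $y'=y$ or $y'=y+e_i$, then the quantities
\begin{align}
g_y(c)^\dagger g_{y'}(c')&=\sum_{z,z'\in T}c_{y,z}^\dagger\,\sigma_{y+z,\,y'+z'}\,c'_{y',z'},\label{eq:gram}\\
N_y\,g_y(c)&=\sum_{z\in T}\sigma_{y,\,y+z}\,c_{y,z}\label{eq:rows}
\end{align}
involve only blocks fixed by the data.

Let $\mathcal C$ be the space of families with $g_y(c)=g_{y+e_i}(c)$ for all $y\in X$ and all $i$. By (\ref{eq:gram}), the squared norms of the differences are known, so $\mathcal C$ can be computed from the data. The steps $e_i$ connect $X$. For $c\in\mathcal C$, all the $g_y(c)$ thus equal a single vector $g(c)$. The range of the map $g$ is exactly
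\[
G_X(\sigma)=\bigcap_{y\in X}\sum_{z\in T}\range N_{y+z}^\dagger .
\]

Choose $c^{(1)},c^{(2)},\dots\in\mathcal C$ so that the vectors $g_j=g(c^{(j)})$ are an orthonormal basis of $G_X(\sigma)$. This needs only the form (\ref{eq:gram}), so one choice serves every consistent $\sigma$. Let $N_X$ consist of the block rows $N_y$, $y\in X$, and put
\[
\kappa_X=\sum_j(N_Xg_j)(N_Xg_j)^\dagger .
\]
By (\ref{eq:rows}), this matrix is computed from the data and does not depend on $\sigma$ or $N$. If $P$ projects onto $G_X(\sigma)$, then $\kappa_X=N_XPN_X^\dagger$, and
\[
\sigma_{XX}-\kappa_X=N_X(I-P)N_X^\dagger\ge0 .
\]
Taking $\sigma=\rho$ and $N=M$ gives both rank bounds. $\Box$

\subsection{Proof of Theorem 2}

Rounding $r$ down to a power of two loses at most a factor of two. So let $d/r=2^h$ with $h\ge1$, and put $\mu=m/(rd)$. We show that $\log^{(k)}(d/r)\le120\mu$.

\subsubsection{The ensemble}

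Let $S\subseteq\FF_2^{2n}$ be a uniformly random isotropic subspace of dimension $h$. Its Paulis commute and have $2^h$ joint eigenspaces of dimension $r$. Let $\rho$ be the normalized projector onto a uniformly random one. Then $\tr\rho\,w(a)$ is $\pm1$ for $a\in S$ and $0$ otherwise. By fixing its coins, we may assume that the protocol is deterministic and succeeds with probability at least $2/3$ on this ensemble.

Condition on $S$ containing a given isotropic subspace $S_0$ of dimension $i<h$. Then $S/S_0$ is a uniform isotropic subspace of the symplectic space $S_0^\perp/S_0$. The symplectic group is transitive on nonzero vectors. A given label outside $S_0$ therefore lies in $S$ with probability at most
\[
\frac{2^{h-i}-1}{2^{2n-2i}-1}\le\frac{2^i}{rd}.
\]
Hence, for linearly independent labels $a_1,\dots,a_t$,
\begin{equation}\label{eq:contain}
\Pr[a_1,\dots,a_t\in S]\le2^{t(t-1)/2}(rd)^{-t}.
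\end{equation}

List the queries round by round, in a fixed order within each round. Call a query \emph{new} if its label lies in $S$ but not in the span of the earlier queried labels that lie in $S$. Let $D_i$ be the number of new queries in the first $i$ rounds.

Given $S$ and all the answers, $\rho$ is uniform among $2^{h-D_k}$ states at pairwise trace-norm distance $2$. If $D_k<h$, the conditional probability of success is thus at most $1/2$. It follows that
\begin{equation}\label{eq:need}
\Pr[D_k=h]\ge1/3 .
\end{equation}
Until its first new query, the protocol follows a fixed list of at most $m$ labels. So $\Pr[D_k\ge1]\le\mu$ by (\ref{eq:contain}), and hence $\mu\ge1/3$.

\subsubsection{Progress in one round}

Put $J_1=8\lceil\mu\rceil$ and $J_{i+1}=2^{4J_i}$. Since $\EE D_1\le\mu$, we have $\Pr[D_1>J_1]\le1/8$. We claim that
\begin{equation}\label{eq:progress}
\Pr[D_i\le J_i,\ D_{i+1}>J_{i+1}]\le2^{-J_i}.
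\end{equation}
The zero answers also carry information about $S$. To avoid conditioning on them, we count over all possible histories.

The \emph{record} of the first $i$ rounds consists of the positions of the new queries in the list, together with their answers. At most $\binom mj2^j$ records have $j$ new queries. From the record one can replay these rounds. Indeed, a query that is not new either lies in the span of the earlier new labels, and then their answers determine its answer, or it has answer zero. The record thus determines the labels of its new queries and all queries of round $i+1$.

Write $J=J_i$. Consider all pairs made of a possible record with $j\le J$ new queries and a set of $J$ of the queries that it prescribes for round $i+1$. Let $Y$ count the pairs whose $j+J$ labels are linearly independent and all lie in $S$. By (\ref{eq:contain}),
\[
\EE Y\le\sum_{j\le J}\frac{(2m)^j}{j!}\,\frac{m^J}{J!}\,\frac{2^{2J^2}}{(rd)^{j+J}}
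\le\frac{e^{2\mu}\mu^J2^{2J^2}}{J!}.
\]
On the event in (\ref{eq:progress}), round $i+1$ has at least $2^{4J}-J$ new queries. The actual record then contributes at least
\[
\binom{2^{4J}-J}{J}\ge\frac{2^{(4J-1)J}}{J!}
\]
to $Y$. By Markov's inequality and $\mu\le J/8$, the event has probability at most
\[
\big(e^{1/4}\,(J/8)\,2^{1-2J}\big)^J\le(J4^{-J})^J\le2^{-J}.
\]
This proves (\ref{eq:progress}).

Summing over the rounds gives $\Pr[D_k>J_k]\le1/8+2^{-7}<1/3$. By (\ref{eq:need}), $h\le J_k$. Since $\log(5J_{i+1})\le5J_i$, taking logarithms $k-1$ times yields
\[
\log^{(k)}(d/r)\le5J_1=40\lceil\mu\rceil\le120\mu,
\]
where the last step uses $\mu\ge1/3$. $\Box$

\subsection{Details for Observation 1}

The trace-norm bound follows from the Hilbert--Schmidt bound. The matrix $\rho-\hat\rho$ is traceless, so its trace norm is twice the sum of its positive eigenvalues. The largest $r$ of these sum to at most $\sqrt r\|\rho-\hat\rho\|_2$. The $i$th is at most $p_i$, because $\rho-\hat\rho\le\rho$.

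For the Hilbert--Schmidt bound it suffices to construct a \emph{refinement step}. The step receives a random state $\omega$ with $\EE\|\rho-\omega\|_2^2\le4/s$. It makes $O(sd)$ queries in at most $n+1$ rounds and returns a state with mean squared error at most $1/s$. To prove the observation, start from $\omega=I/d$ and apply the step with parameters $s/4^i,\dots,s/4,s$, where $1\le s/4^i<4$. The noise assumption holds for each of these parameters, and the costs form a geometric series.

At the start of the step, relabel the Paulis by a fresh random Clifford unitary. Put $\Delta=\rho-\omega$.

\subsubsection{Estimating a projection}

We use sampling by leverage scores \cite{DMM}, with $\omega$ as a control variate. Let $\V$ be a real space of Hermitian matrices that are block diagonal with block size $B$. It may depend on the past, but we require $1\le\dim\V\le N$ for a fixed number $N$. Let $\P$ be the orthogonal projection onto $\V$. Draw $t$ Paulis $w_i$ independently from the distribution
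\[
\pi(w)=\frac{\|\P w\|_2^2}{d\dim\V},
\]
and let $y_i$ be the noisy answers. Given the past, the matrix
\[
\hat H=\P\omega+\frac1t\sum_{i=1}^t\frac{y_i-\tr\omega w_i}{d\,\pi(w_i)}\,\P w_i
\]
has mean $\P\rho$. Its conditional mean squared error is at most
\[
\frac N{td}\sum_{w\ \text{block diagonal}}\Big((\tr\Delta w)^2+\frac1{sd}\Big),
\]
since $\pi$ vanishes on all other Paulis.

This bound does not depend on $\V$, and the sum has $dB$ terms. We have $\tr\Delta=0$, and the relabeling makes each non-identity Pauli block diagonal with probability at most $B/d$. Taking the full expectation gives
\begin{equation}\label{eq:sample}
\EE\|\hat H-\P\rho\|_2^2\le\frac{5NB}{tsd}.
\end{equation}

\subsubsection{Finding the dominant subspace}

Let $q$ be the power of two in $[1600s,3200s)$. We construct a projector $P$ of rank at most $q$ such that
\begin{equation}\label{eq:tail}
\big(\EE\|(I-P)\rho(I-P)\|_2^2\big)^{1/2}\le35/\sqrt q .
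\end{equation}
If $q\ge d$, take $P=I$. Otherwise put $B_j=2^jq$ and $q_j=\lceil2^{j/4}q\rceil$. At level $j$ we keep a subspace of dimension at most $q_j$ in each block of size $B_j$. At level $0$ we keep everything.

At level $j\ge1$, let $U_X$ be the direct sum of the spaces kept in the two halves of block $X$. Let $\V$ consist of the block-diagonal Hermitian matrices whose block $X$ is supported on $U_X$. Then $H=\P\rho$ has as its blocks the compressions $H_X$ of $\rho$ to $U_X$. Apply (\ref{eq:sample}) with
\[
N=4q_j^2d/B_j,\qquad t=\lceil5Nq_j/s\rceil .
\]
This gives $\EE\|\hat H-H\|_2^2\le B_j/(dq_j)$. Since $t\le1+O(2^{-j/4}sd)$, all levels together cost $O(sd)$ queries.

In $U_X$, keep the span of $q_j$ eigenvectors of $\hat H_X$ whose eigenvalues are largest in modulus, or all of $U_X$ if its dimension is smaller. Let $Q_X$ project onto the discarded part of $U_X$.

The matrix $H_X$ is positive semidefinite, so its eigenvalues after the first $q_j$ are each at most $\tr H_X/q_j$. Its distance in $\|\cdot\|_2$ from the matrices of rank at most $q_j$ is therefore at most $\tr H_X/\sqrt{q_j}$. The corresponding distance for $\hat H_X$ is $\|Q_X\hat H_XQ_X\|_2$. Two uses of the triangle inequality give
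\[
\|Q_X\rho Q_X\|_2\le\frac{\tr H_X}{\sqrt{q_j}}+2\|\hat H_X-H_X\|_2 .
\]
Sum over the $d/B_j$ blocks, using $\sum_X\tr H_X\le1$ and the Cauchy--Schwarz inequality. The root mean square of $\sum_X\|Q_X\rho Q_X\|_2$ is then at most $3/\sqrt{q_j}$.

At the top level, where $B_j=d$, keep only $q$ eigenvectors. This adds at most $1/\sqrt q$ to the bound. Let $P$ project onto their span. Then $I-P$ is the sum of the projectors $Q_X$ over all blocks and levels.

Every projector $Q$ satisfies $\|Q\rho Q\|_2=\|\rho^{1/2}Q\rho^{1/2}\|_2$, and the right side is subadditive in $Q$. So the left side of (\ref{eq:tail}) is at most
\[
q^{-1/2}\Big(1+3\sum_{j\ge1}2^{-j/8}\Big)\le35/\sqrt q .
\]

\subsubsection{The new estimate}

Let $\V$ be the space of Hermitian $Y$ with $(I-P)Y(I-P)=0$. Its dimension is at most $N=2qd$, and $\P\rho=\rho-(I-P)\rho(I-P)$. Apply (\ref{eq:sample}) with $B=d$ and $t=\lceil10q^2d/s\rceil=O(sd)$. Together with (\ref{eq:tail}), this gives
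\[
\big(\EE\|\hat H-\rho\|_2^2\big)^{1/2}\le36/\sqrt q\le1/\sqrt s .
\]
Return the state closest to $\hat H$ in $\|\cdot\|_2$. The states form a closed convex set, so this does not increase the error. $\Box$

\subsection{Details for Observation 2}

In the first round, query the $d$ diagonal Paulis. This fixes the diagonal blocks of size one.

Suppose the diagonal blocks of size $B<d$ are fixed. Their supports form an enclosure of width at most $\min\{r,B\}^2$. Apply Lemma~\ref{lem:shift} to the shift that flips the last bit of $x$. This fixes the diagonal blocks of size $2B$ and costs at most $\min\{r,B\}^2d/B$ queries. After $n$ such rounds the whole state is fixed.

Let $b$ be the power of two in $[r,2r)$. Summing over powers of two $B$, the total cost is at most
\[
d+\sum_{B<b}dB+\sum_{B\ge b}\frac{r^2d}B=d\Big(b+\frac{2r^2}b\Big)\le3rd,
\]
because $(b-r)(b-2r)\le0$. $\Box$

\end{document}
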